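# Envelope Methods with Responses That Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** With ignorable missing data, the EM envelope estimator is at least as efficient as the standard EM estimator. This guarantee presumes that the error covariance is identified, which fails when some pairs of responses are never recorded on the same subject. We show that the envelope constraints are then divided between filling in missing covariances and improving the coefficient estimator. For a single predictor, we determine the division for every design. With $r$ responses and envelope dimension $u$, the variance is generically reduced in exactly $\max(0,r-u-s)$ directions, where $s$ is the rank of the graph of unobserved pairs in the $u$-dimensional symmetric completion matroid. For $u\ge2$, the envelope is generically identified if and only if this number is positive. When it is zero, the two estimators coincide with probability tending to one. With $p\le u$ predictors, the smallest number of unobserved pairs that can remove the whole gain is $p(r-u)$.

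## 1 Introduction

The response envelope of Cook, Li and Chiaromonte (2010) improves the estimation of a multivariate regression by tying the coefficients to the error covariance. The coefficients are assumed to lie in a low-dimensional reducing subspace of the covariance matrix, so observations on the covariance carry information about them. Ma, Liu and Yang (2021) extended the method to data missing at random. They proposed the EM envelope and showed that, for normal errors, it is asymptotically no less efficient than the standard EM.

Their regularity conditions require the observed data to determine the whole covariance matrix. Many designs do not allow this. Two studies may use different panels of biomarkers, or a cohort may be followed in overlapping windows. Every response is then observed and the coefficients are identified, but some covariances are not (Rubin, 1974). Since the envelope is defined through the covariance, we ask whether it can still be identified and whether it still improves estimation.

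Related questions have been studied for other covariance structures. In factor analysis, generic identification is governed by the bound of Ledermann (1937); see Shapiro (1985) and Bekker and ten Berge (1997). Ahfock, Pyne and McLachlan (2021) used factor models to recover covariances in data fusion. Singer and Cucuringu (2010) connected low-rank completion with rigidity theory, a connection developed by Jackson, Jordán and Tanigawa (2014), Király, Theran and Tomioka (2015) and Garamvölgyi et al. (2025). These results do not apply directly, because an envelope model has no low-rank covariance component. We know of no earlier treatment of the envelope case.

In this paper, we answer both questions for a single predictor and any design, and we find that they have the same answer. The uniqueness proof uses the stress matrix argument of Connelly (2005). In rigidity theory that argument needs a stress of maximal rank, which is an additional hypothesis. We show that in the envelope model any efficiency gain supplies such a stress. A separate construction shows that uniqueness fails when there is no gain, including the borderline case with as many unknown covariances as constraints.

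Section 2 gives the notation, and Section 3 relates efficiency to the observed data likelihood. Section 4 states the main results, which Section 5 applies to some designs. Section 6 discusses their scope. Proofs are in the Appendix.

## 2 Preliminary

Consider $n$ independent subjects following
$$Y=\beta X+\varepsilon,\qquad \varepsilon\mid X\sim\mathcal N(0,\Sigma),$$
where $\beta\in\mathbb R^{r\times p}$ and $X$ is fully observed with finite second moments. Let $O\subseteq\{1,\dots,r\}$ be the set of observed responses. The following is assumed throughout.

**Assumption 1.** $O$ is independent of $Y$ given $X$, and the law of $(X,O)$ does not involve $(\beta,\Sigma)$. Each response is observed with positive probability, and $\mathbb E(XX^T\mid O=o)$ is positive definite for each pattern $o$ of positive probability.

Fix $1\le u<r$ and put $m=r-u$. Let $\mathcal M$ be the set of pairs $(\beta,\Sigma)$, with $\Sigma$ symmetric, for which some $u$-dimensional subspace $\mathcal E$ satisfies the following conditions.

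**Condition 1.** $\operatorname{span}(\beta)\subseteq\mathcal E$.

**Condition 2.** $\Sigma\mathcal E\subseteq\mathcal E$.

The envelope is the smallest subspace, of any dimension, satisfying both conditions. The statistical model $\mathcal M_+$ is the part of $\mathcal M$ where $\Sigma$ is positive definite.

We parametrize $\mathcal M$ by $\theta=(U,\lambda,\eta)\in\Theta=SO(r)\times\mathbb R^r\times\mathbb R^{u\times p}$ through
$$U=(q_1,\dots,q_r),\quad \Gamma=(q_1,\dots,q_u),\quad \beta=\Gamma\eta,\quad \Sigma=U\operatorname{diag}(\lambda)U^T .$$
The variety $\Theta$ is irreducible. A statement is *generic* if it holds outside a proper algebraic subset of $\Theta$, which is a null set. Generically the envelope is $\mathcal E=\operatorname{span}(\Gamma)$. We write $\dagger$ for the Moore–Penrose inverse, $P_{\mathcal F}$ for the projection onto a subspace $\mathcal F$, and $\mathcal F\ominus\mathcal G$ for the orthogonal complement of $\mathcal G$ in $\mathcal F$.

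Let $H$ be the graph on $\{1,\dots,r\}$ in which two responses are joined if they are *never* observed together, and let $h$ be its number of edges. Let $L$ be the $h$-dimensional space of symmetric matrices whose nonzero entries lie on edges of $H$. Define
$$s_d(H)=\text{the rank of }\Delta\mapsto\Delta G\text{ on }L,\qquad G\in\mathbb R^{r\times d}\text{ generic}.$$
This is the rank of the completion matrix of Singer and Cucuringu (2010), that is, the rank of $H$ in the $d$-dimensional symmetric completion matroid. It can be computed with probability one from a single Gaussian $G$.

For a simple example, take $r=2$ and $u=p=1$, and suppose the two responses are never observed together. The model says that $\beta$ is an eigenvector of $\Sigma$, or
$$\sigma_{12}(\beta_2^2-\beta_1^2)=(\sigma_{22}-\sigma_{11})\beta_1\beta_2 .$$
Generically this equation determines $\sigma_{12}$. But it is the only constraint, so nothing remains with which to improve the estimator of $\beta$.

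## 3 The Observed Data Likelihood

Let $\psi(\beta,\Sigma)$ list $\beta$ and the entries of $\Sigma$ outside $H$. Two parameters give the same observed data law exactly when they have the same $\psi$. We call $\Sigma'$ *compatible* with $(\beta,\Sigma)$ if $(\beta,\Sigma')\in\mathcal M_+$ and $\Sigma'-\Sigma\in L$. The envelope is *identified* if all compatible matrices give the same envelope. The covariance is identified if $\Sigma$ is the only compatible matrix.

Let $\hat\beta_{std}$ and $\hat\beta_{env}$ be obtained by maximizing the observed data likelihood without and with the envelope constraint. These are the targets of the standard EM and the EM envelope. Denote their asymptotic covariance matrices by $V_{std}$ and $V_{env}$.

For $j>u$, put $Z_j=(\lambda_j I-\Sigma)^\dagger\beta$, and let $\alpha(H)$ be the generic rank of
$$\mathcal A:L\to\mathbb R^{pm},\qquad \mathcal A(\Delta)=\big(Z_j^T\Delta q_j\big)_{j>u}.$$
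Define $\gamma(H)=pm-\alpha(H)$.

**Proposition 1.** At a generic point of $\mathcal M_+$:

(a) The compatible matrices near $\Sigma$ form a manifold of dimension $h-\alpha(H)$.

(b) $V_{std}-V_{env}$ is positive semidefinite of rank $\gamma(H)$.

(c) If $\gamma(H)=0$, then $\hat\beta_{env}=\hat\beta_{std}$ with probability tending to one.

Thus $\alpha(H)$ of the $pm$ envelope constraints are spent on missing covariances, and each remaining one reduces the variance in one direction. The next section evaluates these numbers and replaces the local statement (a) by a global one.

## 4 The EM Envelope with Unobserved Pairs

### 4.1 Efficiency gain

**Proposition 2.** If $p=1$, then $\alpha(H)=\min\{r-u,s_u(H)\}$. Hence
$$\gamma(H)=\max\{0,\;r-u-s_u(H)\}.$$

For $u=1$, $s_1(H)$ is the rank of the unsigned incidence matrix, which is $r$ minus the number of bipartite components (van Nuffelen, 1976). There is then a gain exactly when $H$ has at least two bipartite components, counting isolated vertices.

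### 4.2 Identification

**Proposition 3.** Let $p\ge1$ and $s_u(H)<r-u$. At a generic point of $\mathcal M_+$:

(a) The envelope is identified. In particular, no compatible matrix has an envelope of smaller dimension.

(b) The compatible matrices are the positive definite matrices $\Sigma+\Delta$ with $\Delta\in L$ and $\Delta\Gamma=0$. Hence $\Sigma$ is identified if and only if $s_u(H)=h$.

(c) The maximum likelihood estimator of the envelope is consistent. If $s_u(H)=h$, the estimator of $\Sigma$, including its entries on $H$, is $\sqrt n$-consistent and asymptotically normal.

**Proposition 4.** Let $p=1$, $u\ge2$ and $s_u(H)\ge r-u$. Then the envelope is not identified on a nonempty relatively open subset of $\mathcal M_+$.

The case $u=1$ is excluded because the envelope is then $\operatorname{span}(\beta)$. Propositions 1–4 give the main result.

**Corollary 1.** For $p=1$ and $2\le u<r$, the following are equivalent:

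(i) generically, $V_{env}\ne V_{std}$;

(ii) generically, the envelope is identified;

(iii) $s_u(H)<r-u$.

Moreover, $\Sigma$ is generically identified if and only if $s_u(H)=h<r-u$.

Often the criterion is a simple count. Any $u$ rows of a generic $G\in\mathbb R^{r\times u}$ are independent. So if $\Delta\neq0$ and $\Delta G=0$, every vertex in the support of $\Delta$ has degree at least $u+1$, and the support has at least $(u+1)(u+2)/2$ edges. If $r\le u(u+5)/2$, then $r-u$ is smaller than this number, and we obtain the following.

**Corollary 2.** Let $p=1$, $u\ge2$ and $u<r\le u(u+5)/2$. For every design, $\gamma(H)=\max(0,r-u-h)$, and $\Sigma$ is generically identified if and only if $h<r-u$.

In this range, any $r-u-1$ unobserved covariances are recovered uniquely, and any $r-u$ unobserved pairs remove the entire gain.

### 4.3 Several predictors

**Proposition 5.** Let $p\le u$. Suppose the responses can be ordered so that each of the last $r-u$ has at least $p$ earlier neighbors in $H$. Then $\gamma(H)=0$. Consequently, the smallest number of unobserved pairs for which the gain can vanish is $p(r-u)$.

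If $p>u$, some gain always remains, because each $Z_j$ has rank at most $u$ and so $\gamma(H)\ge(p-u)(r-u)$.

## 5 Some Designs

**Example 1 (two studies).** Two studies share $r_0$ responses and have $r_1\le r_2$ further responses of their own. Then
$$s_u(H)=\begin{cases}r_1r_2,&r_1\le u,\\ u(r_1+r_2-u),&r_1>u.\end{cases}$$
For $r=20$, $u=3$ and $p=1$, complete data give a gain in 17 directions. The table shows three designs.

| $(r_0,r_1,r_2)$ | Pairs observed, of 190 | $\gamma(H)$ | Generically identified |
|---|---|---|---|
| (14, 3, 3) | 181 | 8 | the envelope and $\Sigma$ |
| (12, 4, 4) | 174 | 2 | the envelope only |
| (11, 4, 5) | 170 | 0 | neither |

For any $p\le r_1$, there is no gain if $r_0\le u-p$.

**Example 2 (overlapping windows).** The responses are $r$ waves of a study, and each subject is followed for $w$ consecutive waves. If $p=1$ and $w\le(r+u-1)/2$, there is no gain.

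**Example 3 (two predictors).** Let $r=12$, $u=3$ and $p=2$. Let $H$ consist of a triangle, five vertices joined to all three of its corners, and four isolated vertices. Then $\gamma(H)>0$, but generically the envelope is not identified. Thus Corollary 1 does not extend to $p=2$.

## 6 Discussion

For one predictor, the envelope is generically identified precisely when it improves estimation, and this can be checked before any data are collected. The results also cover the partial envelope of Su and Cook (2011) for one coefficient of interest. An intercept or other unconstrained coefficients only add free coordinates to $\psi$, and the proofs are unchanged.

For several predictors, $\alpha(H)$ can be computed at a random parameter, but we have no general formula like that of Proposition 2. Proposition 4 gives non-uniqueness on an open set and does not assert it almost everywhere. Finally, the results concern global maximizers of the likelihood and count the directions of gain. They do not address the convergence of a particular EM iteration or the size of the gain.

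## Appendix A. The Derivations of Examples

**Example 1.** The map $\Delta\mapsto\Delta G$ is the transposed Jacobian of $G\mapsto\{(GG^T)_{ab}\}_{ab\in H}$. Here $H$ is complete bipartite apart from isolated vertices, so $s_u(H)$ is the dimension of the variety of $r_1\times r_2$ matrices of rank at most $u$.

For the last claim, list first the shared responses, then $p$ responses particular to study 1, then those particular to study 2, and then the rest. Proposition 5 applies.

**Example 2.** Waves $a$ and $b$ are joined when $|a-b|\ge w$. There are $\max(0,2w-r)$ isolated vertices, and the others form one component, so $H$ has at most $u$ components. List one vertex from each component and then grow spanning trees. Proposition 5 applies.

**Example 3.** Here $h=pm=18$. Since $\operatorname{span}(\beta)$ has codimension one in $\mathcal E$, it contains some $f\ne0$ with $\Sigma f\in\operatorname{span}(\beta)$. Then $f\in\operatorname{span}(Z_j)$ for all $j>u$. The nine forms $q_j^T\Delta f$ are dependent on $L$, because $\Delta f$ is supported on eight coordinates. Hence $\alpha(H)\le17$.

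By Proposition 1, $\gamma(H)\geq1$ and there are compatible matrices $\Sigma+\Delta\ne\Sigma$. If one of them had envelope $\mathcal E$, Lemma 1 in Appendix C would give $\Delta\Gamma=0$. This is impossible, since $H$ has no subgraph of minimum degree four.

## Appendix B. Proof of Propositions

### Proof of Proposition 1

*The model near a generic point.* Suppose the $\lambda_i$ are distinct and the rows of $\eta$ are nonzero. Near $(\beta,\Sigma)$, the eigenvectors $q_j(\Sigma)$ are analytic. The set $\mathcal M$ is locally the zero set of $\beta^Tq_j(\Sigma)$, $j>u$, and $\theta$ is a local coordinate on it.

The derivative of $q_j$ in the direction $\Delta$ is $(\lambda_jI-\Sigma)^\dagger\Delta q_j$. So the tangent space consists of the pairs $(B,\Delta)$ with
$$B^Tq_j+Z_j^T\Delta q_j=0,\qquad j>u. \tag{1}$$
These $pm$ equations are independent because of the terms in $B$. The tangent vectors annihilated by $\psi$ are the pairs $(0,\Delta)$ with $\mathcal A(\Delta)=0$. The constant rank theorem gives (a). It also shows that $\psi$ has generic rank $\dim\psi-\gamma(H)$ on $\mathcal M$.

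Call $c=(c_j)_{j>u}$, with $c_j\in\mathbb R^p$, a *stress* if $\sum_jc_j^TZ_j^T\Delta q_j=0$ for all $\Delta\in L$. Generically the stresses form a space of dimension $\gamma(H)$. Put
$$C=\sum_jq_jc_j^T,\qquad K=\sum_jq_j(Z_jc_j)^T,\qquad N=K+K^T .$$
The corresponding combination of the equations (1) is
$$\ell_c(B,\Delta)=\operatorname{tr}(C^TB)+\tfrac12\operatorname{tr}(N\Delta).$$
It vanishes on $\{0\}\times L$, so it is a linear form in $\psi(B,\Delta)$. Note that $C$ determines $c$.

*The image of the model.* Let $\mathcal V$ be the Zariski closure of $\psi(\mathcal M)$. As the closure of a polynomial image of $\Theta$, it is irreducible of dimension $\dim\psi-\gamma(H)$. Its singular points form a proper algebraic subset, so generically $\psi_0=\psi(\beta,\Sigma)$ is nonsingular.

Near $\psi_0$, therefore, $\mathcal V$ is a manifold, and its tangent space at $\psi_0$ is the common kernel of the forms $\ell_c$. A small neighborhood of $\theta$ covers a neighborhood of $\psi_0$ in $\mathcal V$. Hence $\psi(\mathcal M_+)$ and $\mathcal V$ agree near $\psi_0$.

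*The estimators.* The log-likelihood is a sum, over patterns, of complete data normal regression log-likelihoods. At any point where the sum is at least its value at $\psi_0$, each term is within $O_p(1)$ of its own maximum. Thus both maximizations are confined to an $O_p(n^{-1/2})$ neighborhood of $\psi_0$.

By Assumption 1, the information for $\psi$ is positive definite and block diagonal between $\beta$ and the covariance entries. Let $V$ be its inverse, and let the rows of $R$ be a basis of the forms $\ell_c$. Restricting maximum likelihood to the manifold $\mathcal V$ reduces the asymptotic covariance by $VR^T(RVR^T)^{-1}RV$ (Aitchison and Silvey, 1958). Its $\beta$-block is
$$V_{std}R_\beta^T(RVR^T)^{-1}R_\beta V_{std},$$
where $R_\beta$ consists of the columns of $R$ belonging to $\beta$. Since $C$ determines $c$, $R_\beta$ has full row rank. This proves (b).

If $\gamma(H)=0$, then $\psi(\mathcal M_+)$ contains a full neighborhood of $\psi_0$. With probability tending to one, the unconstrained maximizer is unique and lies in that neighborhood. This proves (c). ∎

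### Proof of Propositions 2 and 3

Let $g_d(H)$ be the codimension in $L$ of $\{\Delta\in L:\Delta\mathcal F\subseteq\mathcal F\}$, for a generic $d$-dimensional subspace $\mathcal F$.

A graph with at most $m$ edges on $r$ vertices has at least $u$ tree components. By Lemma 1, the matroid rank functions $g_u$ and $s_u$ agree on all such graphs. Hence
$$\min\{m,g_u(H)\}=\min\{m,s_u(H)\}. \tag{2}$$
Also $\alpha(H)\le g_u(H)$, because $\Delta\mathcal E\subseteq\mathcal E$ implies $\mathcal A(\Delta)=0$. In Steps 1 and 2, let $p=1$ and suppose $\alpha(H)<m$.

*Step 1. Generically there is a stress for which*
$$\mathcal K=\operatorname{span}\{N\beta,N^3\beta,N^5\beta,\dots\}$$
*has dimension $\min(u,m)$.*

One of the $m$ forms $Z_j^T\Delta q_j$ is generically a combination of the others. Permuting the pairs $(q_j,\lambda_j)$, $j>u$, and changing a sign if necessary, preserves $\Theta$. So each of the forms is generically a combination of the others, and some stress has all $c_j\ne0$.

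For this stress,
$$q_j^TKq_i=\frac{c_j\eta_i}{\lambda_j-\lambda_i},\qquad i\le u<j .$$
This is a Cauchy matrix with nonzero row and column scalings, so $K$ has rank $\min(u,m)$. Moreover, $(\lambda_jI-\Sigma)Z_j=\beta$ gives
$$\Sigma K-K\Sigma=C\beta^T .$$

Choose a generic point in the open set where $\max_{i\le u}\lambda_i<\min_{j>u}\lambda_j$. Since $N^{2t+1}\beta=K(K^TK)^t\beta$, Lemma 2 shows that $\mathcal K=\operatorname{span}(K)$ at this point.

By Cramer's rule, the chosen stress extends to a rational function of $\theta$ whose values are stresses. A minor of order $\min(u,m)$ of $(N\beta,N^3\beta,\dots)$ is then a rational function on $\Theta$ that is not identically zero. This proves the claim for generic $\theta$, whatever the order of the eigenvalues.

*Step 2. Generically, if $(\beta,\Sigma')\in\mathcal M$ and $\Sigma'-\Sigma\in L$, then $(\beta,\Sigma')$ has envelope $\mathcal E$.*

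Let $\mathcal E'$ be any $u$-dimensional subspace satisfying Conditions 1–2 for $(\beta,\Sigma')$. The pairs $(B,\Delta)$ with $B\in\mathcal E'$, $\Delta$ symmetric and $\Delta\mathcal E'\subseteq\mathcal E'$ form a linear subspace of $\mathcal M$ containing $(\beta,\Sigma')$. Its image under $\psi$ is a linear subspace of $\mathcal V$ through the nonsingular point $\psi_0$. It therefore lies in the tangent space there, and $\ell_c$ vanishes on it.

Thus $\operatorname{tr}(N\Delta)=0$ for every symmetric $\Delta$ preserving $\mathcal E'$. This means that
$$N\mathcal E'\subseteq\mathcal E'^{\perp},\qquad N\mathcal E'^{\perp}\subseteq\mathcal E'.$$
The same inclusions hold for $\mathcal E$. Both subspaces contain $\beta$, so
$$\mathcal K\subseteq\mathcal E^\perp\cap\mathcal E'^\perp,\qquad N\mathcal K\subseteq\mathcal E\cap\mathcal E'.$$
A symmetric matrix is injective on its range, so both $\mathcal K$ and $N\mathcal K$ have dimension $\min(u,m)$. If $m\le u$, the first inclusion gives $\mathcal E'=\mathcal E$. Otherwise the second does.

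If the envelope of $(\beta,\Sigma')$ had dimension below $u$, we could enlarge it by eigenvectors of $\Sigma'$ to two different choices of $\mathcal E'$. Hence it equals $\mathcal E$.

*Step 3. Counting.* When $p=1$ and $\alpha(H)<m$, Step 2 shows that the compatible matrices are the positive definite $\Sigma+\Delta$ with $\Delta\in L$ and $\Delta\mathcal E\subseteq\mathcal E$. Comparing dimensions with Proposition 1(a) gives $\alpha(H)=g_u(H)$. When $\alpha(H)=m$, we have $g_u(H)\ge m$. Together with (2), this proves Proposition 2.

Now let $p$ be arbitrary and $s_u(H)<m$. Step 2, applied to the first column of $\beta$, proves Proposition 3(a). By (2), $g_u(H)=s_u(H)$. So for generic $\mathcal E$ and $\Delta\in L$, the conditions $\Delta\mathcal E\subseteq\mathcal E$ and $\Delta\Gamma=0$ are equivalent. This proves (b).

*Step 4. Consistency.* The estimator of $\psi$ is consistent. The fitted covariance matrices are positive definite with convergent diagonals, so they are bounded in probability. Conditions 1–2 are closed, and Step 2 does not use positive definiteness. Hence every limit of fitted pairs $(\hat\Sigma,\hat{\mathcal E})$, as the fitted $\psi$ tends to $\psi_0$, has $\hat{\mathcal E}\to\mathcal E$. If $s_u(H)=h$, it also has $\hat\Sigma\to\Sigma$.

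In the latter case $\alpha(H)=h$, so $\psi$ is an immersion of $\mathcal M$ at the true point. Then $\hat\Sigma$ is locally a smooth function of the estimator of $\psi$, and the delta method completes (c). ∎

### Proof of Proposition 4

Deleting edges only shrinks the set of compatible matrices. We may therefore assume $h=s_u(H)=m$, so that $H$ has at least $u$ tree components. We construct a point with envelope dimension $u-1$ near which the last direction of the envelope can be chosen in two ways.

*Step 1. A base point.* Choose in turn a generic $(u-1)$-dimensional subspace $\mathcal E_0$, a generic unit vector $v\perp\mathcal E_0$, and a generic $x\in\mathcal E_0$. Put
$$\mathcal E=\mathcal E_0\oplus\operatorname{span}(v),\qquad Q=I-P_{\mathcal E},\qquad L_0=\{\Delta\in L:\Delta\mathcal E_0=0\},\qquad k=\dim L_0 .$$
A matrix supported on one edge is not in $L_0$, so $k<m$. We need three facts.

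(F1) *The map $\Delta\mapsto Q\Delta v$ is injective on $L_0$.* An element of its kernel preserves $\mathcal E$. It is zero by Lemma 1 and $s_u(H)=h$.

(F2) *The space $\mathcal W=\{Q\Delta|_{\mathcal E_0}:\Delta\in L\}$ has dimension $m-k$.* By Lemma 1, the maps $(I-P_{\mathcal E_0})\Delta|_{\mathcal E_0}$ form a space of dimension $m-k$. Rank-one maps with independent ranges are independent. So the ranges of the rank-one members span at most $m-k$ of the $m+1$ dimensions of $\mathcal E_0^\perp$. A generic $v$ avoids this span, and projecting it out loses no dimension.

(F3) *The space $\Pi=\mathcal E^\perp\ominus QL_0v$, of dimension $m-k$, is not orthogonal to $\mathcal Wx$.* For $k=0$, this follows from $\mathcal W\ne0$.

For $k\ge1$, note that every element of $L_0$ vanishes on the tree components, by successive removal of leaves. So some edge $ab$ lies outside these components. Let $\Delta\in L$ have entries one on this edge and zero elsewhere. If (F3) failed, then $\Delta x-\Delta_0v\in\mathcal E$ for some $\Delta_0\in L_0$. This vector vanishes on the tree components, hence on at least $u$ coordinates. As $\mathcal E$ is generic, the vector is zero. But then $2x_ax_b=x^T\Delta x=x^T\Delta_0v=0$, a contradiction.

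Choose a positive definite operator $\Omega$ on $\mathcal E_0$ with distinct eigenvalues and no eigenvector orthogonal to $x$. Choose $\lambda_*>0$ outside its spectrum, and put
$$\beta_0=(\lambda_*I-\Omega)x,\qquad z(\lambda)=(\lambda I-\Omega)^{-1}\beta_0 .$$
The vectors $z(\lambda)$ span $\mathcal E_0$ as $\lambda$ ranges over any infinite set outside the spectrum.

Apply Lemma 3 to $\mathcal W$, $x$ and $\Pi$, obtaining a unit vector $w\in\Pi$. Then apply it repeatedly to the remaining kernel. At each repetition, use a new positive $\lambda_j$ such that $z_j=z(\lambda_j)$ is not annihilated by that kernel, and take the whole remaining target space in place of $\Pi$. We obtain orthonormal vectors $q_j\in\mathcal E^\perp\ominus\operatorname{span}(w)$, indexed by a set $J$ of size $m-k-1$, such that the forms
$$w^T\Delta x,\qquad q_j^T\Delta z_j\quad(j\in J) \tag{3}$$
are independent on $L$. The $\lambda_j$ can be taken distinct from each other, from $\lambda_*$, and from the eigenvalues of $\Omega$.

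Both $\operatorname{span}(q_j:j\in J)$ and $QL_0v$ lie in $\mathcal E^\perp\ominus\operatorname{span}(w)$, and their dimensions are complementary there. After a small perturbation of the $q_j$, they intersect trivially and the forms (3) remain independent.

Let $W=\mathcal E_0^\perp\ominus\operatorname{span}(q_j:j\in J)$, which has dimension $k+2$. Define $\Sigma_0$ to be $\Omega$ on $\mathcal E_0$, $\lambda_j$ on $q_j$, and $\lambda_*$ on $W$. By (3),
$$\{\Delta\in L:q_j^T\Delta z_j=0\text{ for }j\in J\}=L_0\oplus\operatorname{span}(\Delta_1),\qquad w^T\Delta_1x\ne0 .$$
Put $y=P_W\Delta_1x$. By construction, $v$ and $P_WL_0v$ span $W\ominus\operatorname{span}(w)$, while $w^Ty\ne0$. Hence
$$W=\operatorname{span}(v)\oplus P_WL_0v\oplus\operatorname{span}(y),\qquad \dim P_WL_0v=k. \tag{4}$$
This is an open condition on $v\in W$, and neither $L_0$ nor $y$ depends on $v$. Moving the unit vector $v$ slightly within $W$, we may assume $v^Ty\ne0$.

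*Step 2. Two solutions of a limiting problem.* Write $\Delta_W$ for the compression of $\Delta$ to $W$, and put $D=(\Delta_1)_W$. Let $v_1=\tau v$ and $v_2=\tau v+y$. They are independent for $\tau\ne0$ and orthogonal at $\tau_0=-v^Ty\neq0$.

The equation
$$\mu\,v_1^Tv_2=v_1^TDv_2 \tag{5}$$
has solutions with $\tau\ne0$ and $|\mu|$ arbitrarily large. Indeed, if the right side vanishes at $\tau_0$, any $\mu$ works there. Otherwise $|\mu|\to\infty$ as $\tau\to\tau_0$.

Equation (5) is the condition for the existence of a symmetric operator $S$ on $W$ with
$$Sv_1=0,\qquad (S+D)v_2=\mu v_2 .$$
For such an $S$, we have $Dv_1+Sy=\mu v_1+\mu y-Dy$. By (4), we can fix a solution with $|\mu|$ so large that
$$Dv_1+Sy\notin\operatorname{span}(v)\oplus P_WL_0v. \tag{6}$$

*Step 3. Perturbation.* For $\Sigma$ near $\Sigma_0$, let $q_j(\Sigma)$ be the analytic continuation of $q_j$. Let $F(\Sigma)$ be an analytic orthonormal frame for the spectral subspace near $W$, and identify $W$ with $\mathbb R^{k+2}$ through $F(\Sigma_0)$. Define $f(\beta,\Sigma)=(\phi_J,\phi,A)$ by
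$$\phi_j=q_j(\Sigma)^T\beta,\qquad \phi=F^T\beta,\qquad A=F^T\Sigma F-\lambda_*I .$$
Suppose $\phi_J=0$ and $\phi$ is a nonzero eigenvector of $A$. Then $(\beta,\Sigma)\in\mathcal M_+$, and its envelope is spanned by $F\phi$ and the spectral subspace near $\mathcal E_0$.

At the base point, $f=0$ and
$$df(B,\Delta)=\Big(\big(q_j^TB+q_j^T\Delta z_j\big)_{j\in J},\;P_W(B+\Delta x),\;\Delta_W\Big).$$
This map is onto. Put $f_\epsilon(\xi)=\epsilon^{-1}f\{(\beta_0,\Sigma_0)+\epsilon\xi\}$, which extends analytically to $f_0=df$. Choose $\xi_1$ with $df(\xi_1)=(0,v_1,S)$. Then $\xi_2=\xi_1+(0,\Delta_1)$ satisfies $df(\xi_2)=(0,v_2,S+D)$.

Consider the following $m+1$ equations in the $m+1$ unknowns $(\Delta,\nu)\in L\times\mathbb R$:
$$\phi_J=0,\quad (A-\nu I)\phi=0,\qquad\text{where }(\phi_J,\phi,A)=f_\epsilon\{\xi+(0,\Delta)\}. \tag{7}$$
At $(\epsilon,\xi)=(0,\xi_1)$, they have the solution $(0,0)$. An element of the kernel of their Jacobian has $\Delta=\Delta_0+t\Delta_1$ with $\Delta_0\in L_0$, and
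$$P_W\Delta_0v_1+t(Dv_1+Sy)-\nu v_1=0 .$$
By (4) and (6), this element is zero. The implicit function theorem gives a continuous solution of (7) for all $(\epsilon,\xi)$ near $(0,\xi_1)$.

Since $df$ is onto, there are $\xi_2(\epsilon)\to\xi_2$ with $f_\epsilon\{\xi_2(\epsilon)\}=(0,v_2,S+D)$. The point $(\beta_0,\Sigma_0)+\epsilon\xi_2(\epsilon)$ lies in $\mathcal M_+$, and its envelope tends to $\mathcal E_0\oplus\operatorname{span}(v_2)$ as $\epsilon\downarrow0$.

Now solve (7) with $\xi=\xi_2(\epsilon)-(0,\Delta_1)$. This gives a second point of $\mathcal M_+$, which differs from the first by $\epsilon(0,\Delta-\Delta_1)\in\{0\}\times L$. Its envelope tends to $\mathcal E_0\oplus\operatorname{span}(v_1)$. Fix a small $\epsilon$ for which the two envelopes differ.

The same construction supplies a partner for every point of $\mathcal M_+$ near the first one. Both envelopes have dimension $u$ and equal the respective spans of $\beta,\Sigma\beta,\dots,\Sigma^{u-1}\beta$. They therefore vary continuously and remain different. ∎

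### Proof of Proposition 5

It suffices to find one parameter, with $\lambda_i\ne\lambda_j$ for $i\le u<j$, that has no nonzero stress. Take all $\lambda_j$, $j>u$, equal. Then all $Z_j$ equal one matrix $Z$, which can be any $r\times p$ matrix with columns in $\mathcal E$. A stress corresponds to an $r\times p$ matrix $C$, with columns in $\mathcal E^\perp$, such that $CZ^T+ZC^T$ vanishes on $H$.

Let $G\in\mathbb R^{r\times u}$ be generic, and let $\tilde G$ consist of its first $p$ columns. For a positive diagonal matrix $T$, take
$$\mathcal E=\operatorname{span}(T^{1/2}G),\qquad Z=T^{1/2}\tilde G,\qquad C=T^{1/2}\tilde C .$$
With subscripts denoting rows, the conditions on a stress become
$$G^TT\tilde C=0,\qquad \tilde C_a\cdot\tilde G_b+\tilde C_b\cdot\tilde G_a=0\quad(ab\in H).$$

Consider this linear system when $T$ is the diagonal indicator of the first $u$ vertices. The first equation forces $\tilde C_a=0$ on those vertices. Any $p$ rows of $\tilde G$ are independent, so the other equations force $\tilde C_a=0$ on each later vertex in turn. The system therefore has only the zero solution for nearby positive $T$ as well, and $\alpha(H)=pm$.

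There are graphs with exactly $pm$ edges satisfying the hypothesis. Fewer edges cannot remove the gain, since $\alpha(H)\le h$. ∎

## Appendix C. Lemmas

**Lemma 1.** Suppose $H$ has at least $d$ tree components, counting isolated vertices. Then $g_d(H)=s_d(H)$. Equivalently, for a generic $d$-dimensional $\mathcal F$, the conditions $\Delta\in L$ and $\Delta\mathcal F\subseteq\mathcal F$ imply $\Delta\mathcal F=0$.

*Proof.* Clearly $g_d\le s_d$. Fix a generic $G\in\mathbb R^{r\times d}$. For diagonal $T$, consider the system
$$\Delta G=TGA,\qquad(\Delta,A)\in L\times\mathbb R^{d\times d}.$$
Choose roots in $d$ different tree components, and let $T$ be their diagonal indicator. At a leaf $a$ other than the root, with neighbor $b$, the system gives $\Delta_{ab}G_b=0$. Removing leaves in turn shows that $\Delta$ vanishes on these trees. The rows at the $d$ roots then give $A=0$.

So the solution space has dimension $h-s_d$, and its dimension is no larger for nearby positive $T$. For such a $T$, let $\mathcal F=\operatorname{span}(T^{1/2}G)$. If $\Delta'\in L$ preserves $\mathcal F$, then $\Delta=T^{1/2}\Delta'T^{1/2}$ solves the system for some $A$. Hence these $\Delta'$ form a space of dimension at most $h-s_d$, which gives $g_d\ge s_d$. ∎

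**Lemma 2.** Let $\mathcal E$ reduce $\Sigma$ and contain the vector $\beta$. Suppose all eigenvalues of $\Sigma$ on $\mathcal E$ are smaller than all those on $\mathcal E^\perp$. If $K=P_{\mathcal E^\perp}KP_{\mathcal E}$ and $\Sigma K-K\Sigma=C\beta^T$, then the vectors $K(K^TK)^t\beta$, $t\ge0$, span the range of $K$.

*Proof.* The orthogonal complement in $\mathcal E$ of the vectors $(K^TK)^t\beta$ is invariant under $K^TK$. It is therefore spanned by unit eigenvectors $v$ of $K^TK$ with $\beta^Tv=0$. It suffices to show that $Kv=0$ for each of them.

Otherwise, write $Kv=\sigma w$, with $\sigma>0$ and $w\in\mathcal E^\perp$ a unit vector. Then $K^Tw=\sigma v$, and
$$0=w^TC\beta^Tv=w^T(\Sigma K-K\Sigma)v=\sigma(w^T\Sigma w-v^T\Sigma v)>0,$$
a contradiction. ∎

**Lemma 3.** Let $\mathcal W$ be a $d$-dimensional space of linear maps from $\mathcal E_0$ to a Euclidean space, and let $z\in\mathcal E_0$. Let $\Pi$ be a subspace of the target that has dimension at least $d$ and is not orthogonal to $\mathcal Wz$. Then some unit $w\in\Pi$ has two properties:

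(i) the form $M\mapsto w^TMz$ is nonzero on $\mathcal W$;

(ii) the map $M\mapsto(I-ww^T)M$ is injective on the kernel of this form.

*Proof.* The space $\{M\in\mathcal W:Mz=0\}$ has dimension at most $d-1$. So the ranges of its rank-one members span a subspace of dimension at most $d-1$. Choose $w\in\Pi$ outside this subspace and not orthogonal to $\mathcal Wz$. Then (i) holds.

If $w^TMz=0$ and $(I-ww^T)M=0$, then $Mz=0$ and the range of $M$ lies in $\operatorname{span}(w)$. By the choice of $w$, $M=0$. ∎
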